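# Reading a Gradient From One Action: Helping Optimize Unobserved Objectives With Nonlinear Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

A helper with $d_2$ inputs announces policies to an agent with $d_1\le d_2$ inputs and sees only the agent's responses. It aims to reduce the agent's smooth Polyak–Łojasiewicz cost, of condition number $\kappa$, from suboptimality $\Delta$ to $\epsilon$. The known guarantee, which uses affine policies, calls for at least order $\kappa D\log(\Delta/\epsilon)$ rounds, where $D=d_2/d_1$. We show that nonlinear policies can remove the factor $D$. Against exact best responses, an arbitrarily small ripple added to an affine policy reveals the whole gradient direction in every round. For responses that are globally optimal up to $\delta$ in cost, and policies with Lipschitz constant $\nu\ge1$, the optimal number of rounds is
$$\Theta\Big(\kappa\log\frac{\Delta}{\epsilon}+\kappa D\,\log\frac{\log(\nu\Delta/\delta)}{\log(\nu\epsilon/\delta)}\Big).$$
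The upper bound requires $\epsilon\gtrsim(\kappa D)^2\delta$. The matching lower bound covers all randomized adaptive helpers. It requires $\kappa$ and $\Delta/\epsilon$ to exceed a constant, and $d_2\gtrsim\kappa\,(d_1\log(\nu\kappa)+\log\log(\Delta/\epsilon))$.

## 1 INTRODUCTION

An assistive machine may have many more adjustable quantities than its user has controls. If the user's cost is private, everything the machine learns must pass through those few controls. It is natural to expect assistance to slow down in proportion to this mismatch.

Isa et al. (2026), building on Chasnov et al. (2025) and Isa et al. (2025), give a model in which the expectation can be tested. Agent 2, the helper, announces a policy $u=\pi(x)$. Agent 1 approximately minimizes $f(x,\pi(x))$, and the helper observes $x$. They draw affine policies from a family of size $N$ with alignment constant $\lambda$. For an accurate Agent 1, they prove that the expected gap contracts by $1-\lambda/(N\kappa)$ per round. No choice of family removes the mismatch from this bound. Their alignment condition implies $\sum_iP_i\succeq\lambda I$ for $N$ projections of rank $d_1$, and taking traces gives $N/\lambda\ge1+d_2/d_1$.

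The game itself does not require affine policies. We therefore ask: *how much faster can a helper be if its policies are only required to have bounded gain?* The answer depends on how precisely Agent 1 optimizes. An affine policy extracts $d_1$ linear measurements from a response. A nonlinear policy can assign a different measurement to each digit of the response.

Related mechanisms are known. Shannon (1949) used folded curves to trade dimension against precision, and extremum seeking probes a cost with sinusoids (Krstić and Wang, 2000). In mechanism design, regularity conditions are imposed to stop one real message from encoding several (Hurwicz, 1972; Mount and Reiter, 1974). The closest algorithmic work is Saha et al. (2023). They show that the winner among $m$ freely placed points supplies $\log m$ signs of a gradient, and they prove that the resulting dependence on $m$ is optimal for convex problems. We borrow their hypercube of sign patterns. Our helper, however, cannot offer a finite menu. It must offer the entire graph of a Lipschitz map, Agent 1 pays for moving along that graph, and the response is a real vector.

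For lower bounds, Yue et al. (2023) proved that deterministic first-order methods need $\Omega(\kappa\log(\Delta/\epsilon))$ queries under the Polyak–Łojasiewicz (PŁ) condition. Masiha et al. (2026) treat stochastic gradients, and Wu et al. (2026) prove dimension-dependent bounds for exact values of strongly convex functions. These results concern local oracles, whereas a best response searches a whole graph. Our construction uses randomly rotated chains in the manner of Carmon et al. (2020). Blocks with a quadratic core also appear in Xia and Yuan (2026), and disclosure of hidden directions on a fixed schedule appears in Zhang et al. (2026).

**Contributions.**

- **Algorithm: many measurements from one response.** When Agent 1 is $\delta$-accurate and the gap is $s\gtrsim(\kappa D)^2\delta$, a policy of gain $\nu\ge1$ extracts order $\min\{d_2,\,d_1\log(\nu s/\delta)\}$ useful signs of the gradient. In the resulting round bound, $D$ multiplies only a double logarithm (Theorem 1).
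- **Lower bound: no policy of the same gain does better.** In the high-dimensional regime stated in the abstract, the bound is optimal up to a constant factor (Theorem 2). In particular, exact responses do not remove the factor $\kappa$ in that regime.
- **Example: nearly affine policies suffice for exact responses.** A deterministic helper that knows none of the problem constants attains a contraction factor arbitrarily close to $1-1/(2\kappa)$ in every dimension (Theorem 3). Its policies are $C^{1,\gamma}$ for all $\gamma<1$, and the underlying decoding is impossible at $\gamma=1$ (Proposition 1).

We know of no earlier upper or lower bound on the number of rounds in this game with nonlinear policies.

## 2 PRELIMINARIES

Write $z=(x,u)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, $f^*=\min f$, and $D=d_2/d_1\ge1$. The *gap* at $z$ is $f(z)-f^*$. The letters $c,C$ denote positive absolute constants whose values may change.

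**Assumption 1. (Regularity).** The gradient $\nabla f$ is $\beta$-Lipschitz, $\|\nabla f(z)\|^2\ge2\mu(f(z)-f^*)$ for all $z$, and the initial point $z_0$ has gap at most $\Delta$.

We set $\kappa=\beta/\mu\ge1$; Isa et al. (2026) use this letter for a different quantity. They also state smoothness as the one-sided descent inequality. Theorem 3 needs only that inequality, while Theorem 1 uses the Lipschitz gradient.

In round $k$ the helper announces $\pi_k:\mathbb R^{d_1}\to\mathbb R^{d_2}$. Agent 1 responds with $x_k$, and the joint action is $z_k=(x_k,u_k)=(x_k,\pi_k(x_k))$. The *gain* of a policy is its Lipschitz constant. A policy is *anchored* if $\pi_k(x_{k-1})=u_{k-1}$. Let $\varphi_k(x)=f(x,\pi_k(x))$, and call $\varphi_k(x_k)-\inf\varphi_k$ the *excess* of the response. An anchored round raises the cost by at most its excess.

**Assumption 2. ($\delta$-accurate responses).** Given the history and $\pi_k$, the expected excess is at most $\delta$.

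This is Assumption 3 of Isa et al. (2026) with $q_k=0$. For $\delta=0$ it means that Agent 1 returns a global minimizer of $\varphi_k$, and we then read $\log(\cdot/\delta)$ as $+\infty$.

A helper may use any measurable randomized rule and may name any point as its output. Let $K^*$ be the least number of rounds in which some helper, using gain at most $\nu$, guarantees an output with expected gap at most $\epsilon$ under Assumptions 1 and 2. We will compare $K^*$ with
$$W(s):=\kappa\Big(1+\frac{D}{\log(\nu s/\delta)}\Big),\qquad \mathcal K:=\int_\epsilon^\Delta W(s)\frac{ds}{s}=\kappa\log\frac\Delta\epsilon+\kappa D\log\frac{\log(\nu\Delta/\delta)}{\log(\nu\epsilon/\delta)}.$$
The last term is zero when $\delta=0$.

### 2.1 ALGORITHM

**Tree policies.** Fix an anchor $(x^\circ,u^\circ)$, an amplitude $\alpha_1>0$, and integers $b,J\ge1$ with $bJ\le D$. Set
$$n=bd_1,\qquad r_j=16\alpha_1\,2^{-(b+3)j},\qquad \alpha_j=r_{j-1}/16=2^{b-1}r_j.$$
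We place a tree of depth $J$ in $\mathbb R^{d_1}$. A node at depth $j$ has a *core*, which is a closed ball of radius $r_j$. If $j\ge1$ it also has a *halo*, the concentric open ball of radius $2r_j$. The root core has $x^\circ$ on its boundary.

Every non-leaf node has $2^n$ children, labeled by $\{\pm1\}^n$, whose halos are disjoint and lie in the interior of its core. There is room for them: by volume comparison, a maximal $4r_j$-separated subset of a ball of radius $r_{j-1}/2$ has at least $2^{bd_1}$ points.

Define $\sigma_j(x)\in[-1,1]^n$ as follows. On the core of a depth-$j$ node it equals that node's label. It fades to zero linearly in the radius across the rest of the halo, and it is zero outside all depth-$j$ halos. Let $[V_1\cdots V_J]$ be a uniformly random $d_2\times nJ$ matrix with orthonormal columns, split into blocks of $n$ columns. The policy and its decoder are
$$\pi(x)=u^\circ+\frac1{\sqrt n}\sum_{j=1}^J\alpha_jV_j\sigma_j(x),\qquad \hat g(x)=-\frac1{\sqrt{nJ}}\sum_{j=1}^JV_j\sigma_j(x).\tag{1}$$
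The fading regions of different nodes are disjoint, so $\pi$ has gain at most $2^{b-1}$. It is anchored, and $\|\hat g\|\le1$.

At a target gap $s$, let $(b,J)$ be whichever of the pairs
$$\big(\min\{\lfloor D\rfloor,\,1+\lfloor\log_2\nu\rfloor\},\ 1\big),\qquad\big(1,\ \min\{\lfloor D\rfloor,\,1+\lfloor\tfrac1{12}\log_2(s/\delta)\rfloor\}\big)$$
has the larger product. Then set
$$\vartheta=\sqrt{\frac{\mu s}{2J^2D}},\qquad\alpha_1=10^{-7}\frac{\vartheta}{\beta},\qquad\rho(s)=10^{-5}\frac{bJ}{\kappa D}.\tag{2}$$

> **Algorithm 1** Hold, read, move
>
> Set $s\leftarrow\Delta$ and fix a unit vector $e\in\mathbb R^{d_1}$.
> **while** $s>\epsilon$ **do**
> 1. *Hold.* Announce the constant anchored policy. Call the outcome $(x^\circ,u^\circ)$.
> 2. *Read.* Announce a fresh tree policy (1) with parameters (2). Call the outcome $(x,u)$.
> 3. *Move.* Announce $x'\mapsto u+\langle e,x'-x\rangle\,\hat g(x)$.
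> 4. Set $s\leftarrow(1-\rho(s)/4)\,s$.

**Ripple policies.** Let $(v_j)_{j\ge1}$ list a countable dense subset of the unit sphere of $\mathbb R^{d_2}$, with each element repeated infinitely often. Put
$$\omega_j=2^{j^2},\qquad\xi(t)=\sum_{j\ge1}\frac{j!}{\omega_j^2}\sin(\omega_jt)\,v_j.$$
Then $\xi(0)=0$. Since $\sum_j j!/\omega_j<1$, the map $\xi$ is 1-Lipschitz. Since $\sum_j j!\,\omega_j^{\gamma-1}<\infty$, it is $C^{1,\gamma}$ for every $\gamma<1$. We say that $t$ *encodes* a vector $g$ if
$$\langle g,v_j\rangle\sin(\omega_jt)+|\langle g,v_j\rangle|\longrightarrow0\quad\text{as }j\to\infty.\tag{3}$$

> **Algorithm 2** Affine response with a ripple
>
> Fix $\nu\in(0,1]$, $\eta\in(0,\frac12)$, and unit vectors $e_1\in\mathbb R^{d_1}$, $\hat g_1\in\mathbb R^{d_2}$.
> **for** $k=1,\dots,K$ **do**
> 1. Announce $\pi_k(x)=u_{k-1}+\nu\big((1-\eta)\,t\,\hat g_k+\eta\,\xi(t)\big)$, where $t=\langle e_k,x-x_{k-1}\rangle$.
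> 2. Let $\hat g_{k+1}$ be the unit vector encoded by $\langle e_k,x_k-x_{k-1}\rangle$, or $\hat g_k$ if there is none.
> 3. Choose $e_{k+1}\in\{\pm e_k\}$ with $\langle\hat g_{k+1},\pi_k'(x_k)e_{k+1}\rangle\le0$, where $\pi_k'$ is the Jacobian.

## 3 THEORETICAL GUARANTEES

**Intuition.** After the hold round, the cost near the anchor is almost linear in $u$ and almost flat in $x$. At each level of the tree, Agent 1 therefore prefers the child whose label opposes the signs of $V_j^\top\nabla_uf$. The stakes shrink geometrically with depth, so about $\log(s/\delta)$ levels are chosen reliably. Higher gain packs more children into a level and can supply about $d_1\log\nu$ signs instead.

Conversely, an accurate Agent 1 can round its response to $O(d_1\log(\nu s/\delta))$ bits. Our hard objective hides order $\kappa$ directions for each constant-factor reduction of the gap. They must be found in sequence, and each takes at least one round and order $d_2$ bits.

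### 3.1 INEXACT AGENT 1

We begin with one pass through the loop of Algorithm 1.

**Lemma 1. (One-cycle progress).** Suppose Assumptions 1 and 2 hold, $\nu\ge1$, and $s\ge C(\kappa D)^2\delta$. If a cycle with target $s$ starts at gap $\Gamma$ and ends at gap $\Gamma^+$, then
$$\mathbb E[\Gamma^+\mid\text{past}]\le(1-\rho(s))\,\Gamma+\tfrac34\rho(s)\,s.$$

Iterating gives the upper bound.

**Theorem 1. (Upper bound).** Suppose Assumptions 1 and 2 hold, $\nu\ge1$, $\Delta\ge2\epsilon$, and $\epsilon\ge C(\kappa D)^2\delta$. Algorithm 1, which is given $\beta,\mu,\Delta,\delta$, uses anchored policies of gain at most $\nu$. It reaches expected gap at most $\epsilon$ within $C\mathcal K$ rounds.

The lower bound allows the helper unanchored policies as well.

**Theorem 2. (Lower bound).** Suppose $\nu\ge1$, $\kappa\ge C$, $\Delta\ge2^{10}\epsilon$, $\epsilon\ge3\delta\ge0$, and
$$d_2\ge C\kappa\big(d_1\log(\nu\kappa)+\log\log(\Delta/\epsilon)\big).\tag{4}$$
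Consider any randomized helper that uses at most $c\mathcal K$ policies of gain at most $\nu$. There are an objective satisfying Assumption 1 and a deterministic Agent 1 satisfying Assumption 2 for which the helper's output has expected gap at least $2\epsilon$.

**Corollary 1. (Optimal number of rounds).** Under the parameter conditions of both theorems, $K^*=\Theta(\mathcal K)$.

For example, take $\nu=\Delta=1$ and $\delta=\epsilon^2$. In the regime of the corollary,
$$K^*=\Theta\big(\kappa\,(D+\log(1/\epsilon))\big),$$
so the product $D\log(1/\epsilon)$ in the affine guarantee becomes a sum. More generally, gain and precision enter $\mathcal K$ only through the ratio $\nu/\delta$.

### 3.2 EXACT AGENT 1

When $\delta=0$, randomization and knowledge of the problem constants become unnecessary.

**Lemma 2. (One action reveals the gradient direction).** Let $\pi(x)=\pi_0(x)+\eta\,\xi(\langle e,x-x^\circ\rangle)$, where $\pi_0$ is affine, $\eta>0$, and $\|e\|=1$. Let $\nabla f$ be Lipschitz. If $x$ is a local minimizer of $f(\cdot,\pi(\cdot))$, then $\langle e,x-x^\circ\rangle$ encodes $\nabla_uf(x,\pi(x))$. Moreover, a real number encodes at most one unit vector.

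**Theorem 3. (Dimension-free contraction).** Under Assumption 1 and exact responses, Algorithm 2 uses anchored policies of gain at most $\nu$. For every $K\ge1$,
$$f(z_K)-f^*\le\Big(1-\frac{(1-2\eta)^2\nu^2}{(1+\nu^2)\,\kappa}\Big)^{K-1}\Delta.$$

The parameter $\eta$ can be as small as desired, so these policies can be arbitrarily close to affine ones in $C^{1,\gamma}$. The next two elementary facts show why the ripple is needed. The first is the standard Gaussian argument for linear measurements.

**Proposition 1. (Limits of regular policies).**

a. Let $f(z)=\frac12\|z-z^*\|^2$, with $z^*$ standard Gaussian and $z_0=0$. After $K$ exact responses to affine policies, any output has expected gap at least $1-K/(1+D)$ times the expected initial gap.

b. Let $\pi$ have a Lipschitz Jacobian. For every $x$ and every unit vector $v$, there is a quadratic $f$ with identity Hessian for which $x$ is the best response and $\nabla_uf(x,\pi(x))$ is a positive multiple of $v$.

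Thus, at $\kappa=1$, affine helpers need order $D$ rounds to halve the gap, while Algorithm 2 with $\nu=1$ and $\eta=1/4$ needs a constant number.

## 4 DISCUSSION

The improvements rely on Agent 1 approximately solving a nonconvex problem globally. This is what Assumption 2 requires, but a gradient method need not achieve it on a tree or ripple policy. Lemma 2 holds at every local minimizer, although its decoder needs unlimited precision. Theorem 1 is the statement for limited precision. We have run no experiments, and our constants are large. Whether people can search such policies is open; Yang and Dworczak (2026) study searchability of menus in a related setting.

Two ranges are not settled. Theorem 1 does not cover accuracies below $C(\kappa D)^2\delta$, and Theorem 2 does not cover dimensions that violate (4). Some restriction on the gain is necessary for a lower bound, since a graph passing close to every point of a large ball lets Agent 1 finish in one round.

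## 5 CONCLUSION

The dimension ratio in action-only assistance can be traded against the precision of the assisted agent. Exact responses remove it entirely. Inexact responses, well above the noise floor, divide it by the logarithm of gain times precision. For high-dimensional helpers this tradeoff is optimal up to a constant factor.

## A ORGANIZATION OF APPENDIX

- Appendix B.1 analyzes tree policies (Lemma 1 and Theorem 1).
- Appendix B.2 constructs the hard objective and proves Theorem 2.
- Appendix B.3 treats exact responses (Lemma 2, Theorem 3, and Proposition 1).

## B EXTENDED PROOFS

### B.1 UPPER BOUND

#### B.1.1 Lemma 1 (One-cycle progress)

Let $\delta_1,\delta_2,\delta_3$ be the excesses of the three rounds of a cycle. Write $z^\circ=(x^\circ,u^\circ)$ and
$$g=\nabla_uf(z^\circ),\qquad G_j=\frac{\|V_j^\top g\|_1}{\sqrt n},\qquad\zeta=\sqrt{2\beta\delta_1}+33\beta\alpha_1,\qquad\tau=\frac{\delta_1+\delta_2}{\alpha_J}+528\,\zeta.$$
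We first give a deterministic statement about the read round.

**Lemma 3. (Decoding a tree response).** If $G_j\ge2\tau$ for all $j$, then the response $x$ satisfies
$$\|\nabla f(x,\pi(x))-(0,g)\|\le\zeta,\qquad\langle g,\hat g(x)\rangle\ge\frac1{2\sqrt J}\sum_jG_j.$$

*Proof.* The descent inequality in $x$ gives $\|\nabla_xf(z^\circ)\|^2\le2\beta\delta_1$. Hence $\|\nabla f-(0,g)\|\le\zeta$ on the ball of radius $33\alpha_1$ about $z^\circ$.

Two points in the core of one depth-$(j-1)$ node are at most $32\alpha_j$ apart. Their images under $\pi$ are at most $2\sum_{i\ge j}\alpha_i<3\alpha_j$ apart. The corresponding points of the graph are therefore at most $33\alpha_j$ apart. In particular, the graph over the root core lies in the ball above.

Define the shortfall
$$\ell_j(y)=G_j+\langle V_j^\top g,\sigma_j(y)\rangle/\sqrt n\ge0.$$
Suppose $y$ lies in the core of a depth-$(j-1)$ node. Below that node, choose a leaf whose labels at all depths $i\ge j$ oppose the signs of $V_i^\top g$, and let $y'$ be its center. Then $\langle g,\pi(y')-\pi(y)\rangle=-\sum_{i\ge j}\alpha_i\ell_i(y)$. Since $\varphi(y')\ge\inf\varphi$,
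$$\sum_{i\ge j}\alpha_i\ell_i(y)\le\varphi(y)-\inf\varphi+33\alpha_j\zeta.\tag{5}$$

If $x$ were outside the root core, then $\pi(x)=u^\circ$ and so $\varphi(x^\circ)\le\varphi(x)+\delta_1$. Applying (5) to $y=x^\circ$ and $j=1$ would give $G_1\le\tau$, a contradiction. So $x$ is in the root core. This proves the first claim, and (5) gives $\ell_1(x)\le\tau$.

Now let $2\le j\le J$ and suppose $\ell_{j-1}(x)\le\tau$. Because $\tau<G_{j-1}$, we have $\sigma_{j-1}(x)\ne0$. Thus $x$ lies in a halo at depth $j-1$, and hence in a core at depth $j-2$. Since $J\ge2$ forces $b=1$, we have $\alpha_{j-1}=16\alpha_j$. Inequality (5) at index $j-1$ gives
$$\ell_j(x)\le\delta_2/\alpha_j+528\zeta\le\tau.$$
By induction, $\ell_j(x)\le G_j/2$ for every $j$. The second claim follows from $\langle g,\hat g(x)\rangle=J^{-1/2}\sum_j(G_j-\ell_j(x))$. □

*Proof of Lemma 1.* Condition on the past, and let $\Gamma'=\inf_xf(x,u^\circ)-f^*\le\Gamma$. This number is fixed before the cycle starts. Anchoring gives
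$$\Gamma^+\le\Gamma'+\delta_1+\delta_2+\delta_3-I,$$
where $I\ge0$ is the best improvement available in the move round. We show that $\mathbb E I\ge\rho(s)\Gamma'$ when $\Gamma'\ge s/2$.

**Step 1 (A likely event).** For a uniform unit vector $v\in\mathbb R^{d_2}$ and $g\ne0$,
$$\mathbb P\big(|\langle v,g\rangle|\le t\|g\|/\sqrt{d_2}\big)\le t.$$
If an average of nonnegative numbers is at most $a$, then at least half of them are at most $2a$. By Markov's inequality, the average of $|\langle v,g\rangle|$ over any fixed set of columns is at most $t\|g\|/\sqrt{d_2}$ with probability at most $4t$.

The columns are independent of $g$. Apply this bound to each block with $t=1/(40J)$, and to all columns with $t=1/40$. Apply Markov's inequality to $\delta_1$ and $\delta_2$ as well. With probability at least $0.6$,
$$\delta_1,\delta_2\le10\delta,\qquad\min_jG_j\ge\frac{\|g\|}{40J\sqrt D},\qquad\sum_jG_j\ge\frac{J\sqrt{b/D}}{40}\|g\|.\tag{6}$$

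**Step 2 (Decoding succeeds).** On this event, the PŁ inequality gives
$$\|g\|^2\ge2\mu\Gamma'-20\beta\delta\ge\mu\Gamma'\ge\mu s/2.$$
Hence $\min_jG_j\ge\vartheta/40$.

For $\delta>0$, our choice of $J$ gives $J^216^{J-1}\le64^{J-1}\le\sqrt{s/\delta}$. Therefore
$$\frac{16^{J-1}\beta\delta}{\vartheta^2}=\frac{2\kappa DJ^216^{J-1}\delta}{s}\le2\kappa D\sqrt{\delta/s}\le\frac2{\sqrt C}.$$
Recall that $\alpha_J=16^{1-J}10^{-7}\vartheta/\beta$. For large $C$, both $20\delta/\alpha_J$ and $528\sqrt{20\beta\delta}$ are at most $\vartheta/240$. This is trivial for $\delta=0$. Also $528\cdot33\,\beta\alpha_1\le\vartheta/240$. Thus $\tau\le\vartheta/80$, and Lemma 3 applies.

**Step 3 (The move round).** The vector $(e,\hat g)$ has norm at most $\sqrt2$. The derivative of $f$ along it, at the outcome of the read round, is at least
$$\frac1{80}\sqrt{bJ/D}\,\|g\|-\sqrt2\,\zeta\ge\frac1{100}\sqrt{bJ/D}\,\|g\|.$$
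Here we used $\zeta\le\tau/528$ and $\vartheta\le\|g\|/\sqrt D$. The descent inequality gives
$$I\ge\frac{bJ\,\|g\|^2}{4\cdot10^4\,\beta D}\ge\frac{bJ\,\Gamma'}{4\cdot10^4\,\kappa D}.$$
Since (6) has probability at least $0.6$, we obtain $\mathbb EI\ge\rho(s)\Gamma'$.

Whether or not $\Gamma'\ge s/2$, it follows that
$$\mathbb E\Gamma^+\le(1-\rho(s))\Gamma'+\rho(s)s/2+3\delta.$$
Finally, $3\delta\le\rho(s)s/4$ for large $C$. □

#### B.1.2 Theorem 1 (Upper bound)

*Proof.* All policies are anchored. Their gains are at most $2^{b-1}\le\nu$ in read rounds and at most $1$ otherwise. By Lemma 1 and induction, the expected gap is at most the current value of $s$. It is therefore at most $\epsilon$ on termination.

The choice of $(b,J)$ gives $bJ\ge\min\{D/2,\frac1{13}\log_2(\nu s/\delta)\}$, so $1/\rho(s)\le CW(s)$. The function $W$ is nonincreasing. Hence at most $CW(2^i\epsilon)$ cycles start with $s\in(2^i\epsilon,2^{i+1}\epsilon]$. The total number of cycles is at most $C(W(\epsilon)+\mathcal K)$. Since $\Delta\ge2\epsilon$ and $W(2\epsilon)\ge W(\epsilon)/2$, we also have $W(\epsilon)\le C\mathcal K$. □

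### B.2 LOWER BOUND

#### B.2.1 A block that hides its directions

The following function replaces a quadratic bowl by a smaller, deeper bowl at a hidden location, without creating other critical points.

**Lemma 4. (Hidden block).** There are absolute constants $A\ge400$ and $\beta_0\ge1$ with the following property. Let $M\ge2$ be even, let $w_1,\dots,w_M\in\mathbb R^{d_2}$ be orthonormal, and put $R=A\sqrt M$ and $o=A\sum_jw_j$. There is a smooth function $H$ such that:

a. $\|\nabla^2H\|\le\beta_0$ and $H(0)=0$. Also $H(u)=\frac12\|u\|^2$ for $\|u\|\ge16R$, and $H(u)=\frac12\|u-o\|^2-\frac32R^2$ for $\|u-o\|\le R/8$.

b. $\|\nabla H(u)\|\ge1$ whenever $\|u-o\|\ge R/8$.

c. For $1\le p\le M/2$ there is a continuous function $H^{[p]}$, determined by $w_1,\dots,w_p$ and equal to $\frac12\|u\|^2$ for $\|u\|\ge16R$, with the following property. If
$$\text{(i)}\ \ \langle u,w_j\rangle<1\text{ for all }j>p,\qquad\text{(ii)}\ \ \Big\|u-A\sum_{j\le p}w_j\Big\|>A/2,$$
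then $H(u)=H^{[p]}(u)$. Condition (i) also implies $\|u-o\|>R/4$.

*Proof.* We take $A=100B$, where the constant $B\ge4$ is chosen in Step 3.

**Step 1 (A scalar profile).** Let $\psi$ be the convolution of $y\mapsto\min\{A,\max\{0,2y-3\}\}$ with a fixed smooth even probability density supported in $[-\frac12,\frac12]$. Then $\psi$ is nondecreasing, and $\psi',\psi''$ are bounded independently of $A$. Moreover,
$$\psi=0\text{ on }(-\infty,1],\qquad\psi(y)=2y-3\text{ on }[2,A/2+1],\qquad\psi=A\text{ on }[A/2+2,\infty).$$
Consequently $\varrho(y):=y-\psi(y)$ satisfies
$$\varrho\le2\ \text{ on }(-\infty,A],\qquad\varrho<-2B\ \text{ on }(-\infty,-2B)\cup[2B+4,\,A-2B-4].\tag{7}$$
Write $y_j=\langle u,w_j\rangle$ and $P(u)=\sum_j\int_0^{y_j}\psi$. Then $0\le P\le R\|u\|$ and $\|\nabla P\|\le R$. The operator norms of $\nabla^2P$ and $\nabla^3P$ are bounded by an absolute constant.

**Step 2 (The base function).** Fix a smooth nonincreasing $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\chi'|\le2$. Put $\chi_{\rm in}=\chi(8\|u-o\|/R)$ and $\chi_{\rm out}=\chi(\|u\|/(8R))$, and define
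$$H_0(u)=\tfrac12\|u\|^2-(1-\chi_{\rm in})\chi_{\rm out}P-\chi_{\rm in}\big(\langle o,u\rangle+R^2\big).$$
The $k$th derivatives of the cutoffs are $O(R^{-k})$. On their supports, $P$ and $\langle o,u\rangle+R^2$ are $O(R^2)$ with gradients $O(R)$. Hence $\|\nabla^2H_0\|,\|\nabla^3H_0\|\le C_1$, where $C_1$ does not depend on $A$, $M$ or $d_2$.

For $\|u\|\ge8R$ we have $\|\nabla H_0\|\ge\|u\|-R-\|u\|/4\ge5R$. For $\|u\|<8R$,
$$\nabla H_0=(1-\chi_{\rm in})(u-\nabla P)+\chi_{\rm in}(u-o)+\big(P-\langle o,u\rangle-R^2\big)\nabla\chi_{\rm in}.$$
On the support of $\chi_{\rm in}$ we have $P\le\frac54R^2$ and $\langle o,u\rangle\ge\frac34R^2$. Also, $\nabla\chi_{\rm in}$ is a nonpositive multiple of $u-o$. Therefore
$$\nabla H_0=(1-\chi_{\rm in})(u-\nabla P)+\lambda(u)\,(u-o),\qquad\lambda(u)\ge\chi_{\rm in}(u).\tag{8}$$
Since $y-A\le\varrho(y)$, this implies
$$\langle\nabla H_0,w_j\rangle\le\varrho(y_j)\quad\text{whenever }\|u\|<8R\text{ and }y_j\le A.\tag{9}$$

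Let $U=\{u:\|\nabla H_0(u)\|\le2B\}$, a subset of $\{\|u\|<8R\}$. By (7) and (9), at a point of $U$ each $y_j$ either lies in $[-2B,2B+4)$ or exceeds $A-2B-4$. Let $\iota(u)$ be the least $j$ with $y_j<A/2$. Both its existence and its value are locally constant near $U$. If $u\in U$ and no such index exists, then $\nabla P=o$, and (8) gives $\|u-o\|\le2B<R/8$.

**Step 3 (Removing the other critical points).** Define
$$h(u)=3\,\chi\big(\|\nabla H_0(u)\|^2/B^2\big)\,y_{\iota(u)},\qquad H=H_0-h,$$
with $h=0$ where $\iota$ does not exist. The function $h$ is smooth, because it vanishes where $\|\nabla H_0\|\ge\sqrt2B$.

On $U$ we have $|y_{\iota}|\le3B$, and the argument of $\chi$ has gradient of norm at most $4C_1/B$. Thus $\|\nabla h\|\le3+72C_1$ everywhere. Choose $B=4+72C_1$. The bounds on $\nabla^2H_0$ and $\nabla^3H_0$ also bound $\nabla^2h$ by an absolute constant.

On $\|u-o\|\le R/8$ we have $\nabla H_0=u-o$. A point of $U$ in this ball has every $y_j\ge A-2B$, so $h=0$ throughout the ball. The remaining claims in (a) follow directly from the definitions.

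For (b), if $\|\nabla H_0\|\ge B$ then $\|\nabla H\|\ge1$ by the choice of $B$. Otherwise $\iota(u)$ exists and $h=3y_\iota$ near $u$. Then (7) and (9) give $\langle\nabla H,w_\iota\rangle\le2-3=-1$.

**Step 4 (Hiding).** Let $H_0^{[p]}=\frac12\|u\|^2-\chi_{\rm out}\sum_{j\le p}\int_0^{y_j}\psi$. Obtain $H^{[p]}$ from it as in Step 3, searching for $\iota$ only among $j\le p$. The argument above shows that $H^{[p]}$ is continuous and has the stated exterior form.

Under (i), $\|u-o\|\ge(A-1)\sqrt{M/2}>R/4$, and so $H_0=H_0^{[p]}$ near $u$. The two correction terms can then differ only if $u\in U$ and $y_j\ge A/2$ for all $j\le p$. In that case $\nabla H_0=u-A\sum_{j\le p}w_j$ has norm at most $2B$, contradicting (ii). □

#### B.2.2 Theorem 2 (Lower bound)

*Proof.* Translating and rescaling $z$ preserves gains, gaps and excesses. We may therefore assume $z_0=0$ and $\beta=\beta_0$. Let $M$ be the largest even integer with $260A^2\beta_0M\le\kappa$. Then $M=\Theta(\kappa)$ and $2\le M\le d_2/2$.

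**Step 1 (The objective).** Define $a_i$ and $\Delta_i$ by
$$\Delta_i=2R^2a_i^2=2^{-14(i-1)}\Delta,$$
so that $a_{i+1}=a_i/128$. Let $S\ge1$ be the largest index with $\Delta_S\ge2^{10}\epsilon$.

For each stage $i\le S$, draw an independent uniformly random orthonormal $M$-tuple. Let $H_i$ and $o^{(i)}$ be the function and center that Lemma 4 assigns to it. Put $o_1=0$ and $o_{i+1}=o_i+a_io^{(i)}$. Let $\Omega_i$ be the closed ball of radius $16Ra_i$ about $o_i$. These balls are nested, and $\Omega_{i+1}$ has radius $Ra_i/8$. Starting from $F_0(u)=\frac12\|u\|^2$, define
$$F_i(u)=F_{i-1}(u)+a_i^2H_i\Big(\frac{u-o_i}{a_i}\Big)-\tfrac12\|u-o_i\|^2.\tag{10}$$
Set $F=F_S$ and $f(x,u)=\frac12\|x\|^2+F(u)$.

By Lemma 4(a) and induction, $F=F_{i-1}$ outside the interior of $\Omega_i$. On $\Omega_i\setminus\Omega_{i+1}$,
$$F(u)=a_i^2H_i\big((u-o_i)/a_i\big)-\tfrac32R^2\sum_{l<i}a_l^2.$$
On $\Omega_{S+1}$ we have $F=\frac12\|u-o_{S+1}\|^2+F^*$, where $F^*=-\frac32R^2\sum_{l\le S}a_l^2$. Thus $F$ is smooth and coercive, $\|\nabla^2f\|\le\beta_0$, and $o_{S+1}$ is the only critical point of $F$. The initial gap is $-F^*\le\Delta$.

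The only critical point of $H_i$ is a strict minimum. Its maximum over $\|u\|\le16R$ is therefore the boundary value $128R^2$. On $\Omega_i\setminus\Omega_{i+1}$ this gives $F-F^*\le130R^2a_i^2$, while $\|\nabla F\|\ge a_i$. On $\Omega_{S+1}$ and outside $\Omega_1$ we have $F-F^*\le\|\nabla F\|^2$ directly. Hence $f$ is PŁ with constant $1/(260R^2)\ge\beta_0/\kappa$, and Assumption 1 holds.

Outside the interior of $\Omega_{S+1}$, the minimum of $F$ is attained on the boundary. Therefore
$$u\notin\Omega_{S+1}\quad\Longrightarrow\quad F(u)-F^*\ge R^2a_S^2/128=\Delta_S/256\ge4\epsilon.\tag{11}$$

**Step 2 (An accurate Agent 1 with few possible responses).** Fix a stage $i$ and a policy $\pi$ of gain at most $\nu$. On $\Omega_i$ we have $\|\nabla F\|\le32\beta_0Ra_i$. Let $x^*$ minimize $\varphi=\frac12\|\cdot\|^2+F\circ\pi$. Comparing $x^*$ with $(1-t)x^*$ as $t\downarrow0$ gives $\|x^*\|\le\nu\|\nabla F(\pi(x^*))\|$. So if $\pi(x^*)\in\Omega_i$, then $x^*$ lies in
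$$X_i=\{x:\|x\|\le32\beta_0\nu Ra_i\}.$$
In this case, moving $x^*$ by a distance $r$ raises $\varphi$ by at most $64\beta_0\nu Ra_ir+\beta_0\nu^2r^2$. This is at most $\delta$ for $r=c\delta/(\nu Ra_i)$. Let $\mathcal N_i$ be a fixed $r$-net of $X_i$ with at most $(C\nu^2\Delta_i/\delta)^{d_1}$ points. If $\delta=0$, let $\mathcal N_i=X_i$.

Let $\bar x$ minimize $\varphi$ on the closed set $\{x:\pi(x)\notin\operatorname{int}\Omega_i\}$, and omit $\bar x$ if that set is empty. All ties are broken lexicographically. Because $F=F_{i-1}$ outside the interior of $\Omega_i$, the point $\bar x$ is determined by $\pi$ and the stages before $i$.

The *stage-$i$ rule* returns the minimizer of $\varphi$ over $\mathcal N_i\cup\{\bar x\}$. Its excess is at most $\delta$. For $\delta>0$ this list has at most $e^{\Lambda_i}$ points, where
$$\Lambda_i=Cd_1\log(\nu\Delta_i/\delta)\ge1.$$
For $\delta=0$ put $\Lambda_i=\infty$.

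Divide time into consecutive windows $(i,p)$, in lexicographic order, with $1\le i\le S$ and $1\le p\le M/2$. Window $(i,p)$ lasts
$$T_i=1+\lfloor d_2/(16\Lambda_i)\rfloor$$
rounds, during which Agent 1 uses the stage-$i$ rule.

The total length is $K_0=\frac M2\sum_iT_i\ge c\sum_iW(\Delta_i)$. The points $\Delta_i$ cut $[\epsilon,\Delta]$ into intervals with endpoint ratios at most $2^{24}$. Since $\log(\nu\epsilon/\delta)\ge1$, the function $W$ varies by a bounded factor on each interval. Hence $K_0\ge c\mathcal K$.

It suffices to treat a helper that uses $K_0-1$ rounds. We regard the $u$-component of its output as a constant policy in round $K_0$.

**Step 3 (An auxiliary run).** Fix the helper's random seed. In the auxiliary run, responses in window $(i,p)$ follow the same rule, but $F$ is replaced by the function (10) with $H_i^{[p]}$ in place of $H_i$. Write $w_1,\dots,w_M$ for the directions of stage $i$. Through the end of window $(i,p)$, the auxiliary run depends only on the earlier stages and on $w_1,\dots,w_p$.

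Call an auxiliary round in this window *bad* if some $x\in X_i$ has $\pi(x)\in\Omega_i$ and the point
$$\tilde u(x)=(\pi(x)-o_i)/a_i$$
violates (i) or (ii) of Lemma 4. In a round that is not bad, $\pi(X_i)$ misses $\Omega_{i+1}$. The true and auxiliary costs then agree on $X_i\cup\{\bar x\}$.

If no round is bad, the two runs coincide by induction, and the output lies outside $\Omega_{S+1}$. By (11), it remains to show that this happens with probability at least $1/2$.

**Step 4 (Bad rounds are unlikely).** We use the cap estimate of Ball (1997, Lemma 2.2): if $w$ is uniform on the unit sphere of $\mathbb R^m$, $v\ne0$ and $t\ge0$, then $\mathbb P(\langle v,w\rangle\ge t\|v\|)\le e^{-mt^2/2}$. Given any other directions from its stage, $w_j$ is uniform on the unit sphere of a subspace of dimension at least $d_2/2$.

Take a fixed $a_i/(2\nu)$-net of $X_i$ with at most $Q=(C\nu^2R)^{d_1}$ points. Each point $\tilde u(x)$ in the definition of a bad round is within $1/2$ of $\tilde u(x')$ for some net point $x'$, and $\|\tilde u(x')\|\le17R$.

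*Violation of (i).* This requires $\langle\tilde u(x'),w_j\rangle\ge1/2$ for some such $x'$ and some $j>p$. Condition on the earlier stages and on $w_1,\dots,w_p$, which fixes the policy. The probability is at most
$$MQ\exp\big(-d_2/(4624R^2)\big).$$

*Violation of (ii).* This requires the vector $v=\tilde u(x')/A-\sum_{j<p}w_j$ to satisfy $\|v-w_p\|\le1/\sqrt2$. Then $v\ne0$ and $\langle v,w_p\rangle\ge\|v\|/\sqrt2$.

Condition on the earlier stages and on $w_1,\dots,w_{p-1}$ only. This fixes the auxiliary run before the window. For $\delta>0$, each response within the window belongs to a list of at most $e^{\Lambda_i}$ points determined by the policy and the earlier stages. The policy in any given round of the window therefore belongs to a fixed set of at most $e^{(T_i-1)\Lambda_i}\le e^{d_2/16}$ policies. For $\delta=0$ we have $T_i=1$, and there is only one policy. A union bound over policies and net points gives probability at most
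$$e^{d_2/16}\,Q\,e^{-d_2/8}=Qe^{-d_2/16}.$$

Finally, $K_0\le MSd_2$, $S\le\log(\Delta/\epsilon)$, and $R^2\le\kappa$. The probability of any bad round is at most $2M^2Sd_2Q\,e^{-cd_2/\kappa}$. Its logarithm is at most
$$C\big(d_1\log(\nu\kappa)+\log\log(\Delta/\epsilon)\big)+\log(d_2/\kappa)-c\,d_2/\kappa.$$
By (4), with a large enough constant, this is below $\log\frac12$. The expected gap over the seed and the random objective is thus at least $2\epsilon$. The same holds over the seed alone for some fixed objective. □

### B.3 EXACT RESPONSES

#### B.3.1 Lemma 2 (One action reveals the gradient direction)

*Proof.* Put $t=\langle e,x-x^\circ\rangle$, $g=\nabla_uf(x,\pi(x))$, and $A_j=j!/\omega_j^2$. Fix a large $j$. By periodicity, there are $h_-\le0<h_+$, both of size at most $7/\omega_j$, with
$$\langle g,v_j\rangle\sin(\omega_j(t+h_\pm))=-|\langle g,v_j\rangle|.$$
Let $h$ be a random variable supported on $\{h_-,h_+\}$ with mean zero.

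Apply local minimality at $x$ and the descent inequality. The terms that are linear in $h$ have mean zero, and $\pi$ is Lipschitz. Hence
$$0\le\mathbb E\varphi(x+he)-\varphi(x)\le\eta\,\big\langle g,\ \mathbb E\xi(t+h)-\xi(t)\big\rangle+O(\omega_j^{-2}),$$
where implied constants do not depend on $j$. We split the inner product by frequency:

- The terms $l<j$ contribute $O(\omega_j^{-2}\sum_{l<j}l!)=O(A_j/j)$, by Taylor's theorem and $\mathbb Eh=0$.
- The terms $l>j$ contribute $O(\sum_{l>j}A_l)=o(A_j)$.
- The term $l=j$ contributes $-A_j$ times the nonnegative expression in (3).

Dividing by $A_j$ proves (3).

For uniqueness, suppose $t$ encodes distinct unit vectors $g$ and $g'$. Some $v$ in the dense set, close to the direction of $g-g'$, satisfies $\langle g,v\rangle>0>\langle g',v\rangle$. Along the indices with $v_j=v$, condition (3) would force $\sin(\omega_jt)$ to tend to both $-1$ and $1$. □

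#### B.3.2 Theorem 3 (Dimension-free contraction)

*Proof.* The policies are anchored and have gain at most $\nu$, because $\xi(0)=0$ and $\xi$ is 1-Lipschitz. The gap therefore never increases.

Fix $k\ge1$ and write $\nabla f(z_k)=(g_x,g_u)$. Stationarity of $\varphi_k$ gives $g_x=-\pi_k'(x_k)^\top g_u$, which is parallel to $e_k$. If $g_u=0$, then $z_k$ is optimal by the PŁ inequality, and so are all later iterates. Otherwise Lemma 2 gives $g_u=\|g_u\|\hat g_{k+1}$, and the sign rule gives $g_x=\|g_x\|e_{k+1}$.

In round $k+1$, consider the action $x_k-te_{k+1}$ with $t\ge0$, and let $z'$ be the resulting joint action. Then $\|z'-z_k\|^2\le(1+\nu^2)t^2$, and
$$\langle\nabla f(z_k),z'-z_k\rangle\le-t\big(\|g_x\|+\nu(1-2\eta)\|g_u\|\big)\le-t\nu(1-2\eta)\|\nabla f(z_k)\|.$$
The best response is at least as good as $z'$. Optimizing the descent inequality over $t$ yields
$$f(z_{k+1})\le f(z_k)-\frac{(1-2\eta)^2\nu^2}{2\beta(1+\nu^2)}\|\nabla f(z_k)\|^2.$$
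Apply the PŁ inequality and iterate from $k=1$. □

#### B.3.3 Proposition 1 (Limits of regular policies)

*Proof.* (a) The best response to $u=Lx+u'$ solves $(I+L^\top L)x=x^*+L^\top(u^*-u')$, where $z^*=(x^*,u^*)$. Observing it is equivalent to observing $d_1$ linear functionals of $z^*$. After $K$ adaptive rounds, the conditional law of $z^*$ is standard Gaussian on an affine subspace of dimension at least $d_1+d_2-Kd_1$. The expected gap is at least half this dimension, while the expected initial gap is $(d_1+d_2)/2$.

(b) Let $\pi'$ be $\Lambda$-Lipschitz with $\Lambda>0$. Put $g=v/(2\Lambda)$, $z=(x,\pi(x))$, and
$$f(z')=\tfrac12\|z'-z\|^2+\big\langle(-\pi'(x)^\top g,\ g),\ z'-z\big\rangle.$$
Then $\nabla_uf(z)=g$. For every $x'$,
$$\varphi(x')-\varphi(x)\ge\tfrac12\|x'-x\|^2+\big\langle g,\ \pi(x')-\pi(x)-\pi'(x)(x'-x)\big\rangle\ge\tfrac14\|x'-x\|^2.$$
So $x$ is the unique best response. □
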